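\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LPF}{\mathrm{LPF}}
\newcommand{\THRESH}{\mathrm{THRESH}}
\newcommand{\mmin}{\mu_{\min}}
\newcommand{\mmax}{\mu_{\max}}

\title{A Short Proof That Least-Parallelizable-First Is\\
Asymptotically Optimal with Many Spare Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ servers are shared by a fixed number of job classes.
Each class has Poisson arrivals, exponential job sizes, and its own limit on the number of servers that one job can use.
At least one of these limits stays bounded as $k$ grows.
Berg, Moseley, Wang and Harchol-Balter proved that the Least-Parallelizable-First (LPF) policy asymptotically minimizes mean response time if the mean number of idle servers, $\alpha$, is $\omega(\sqrt{k\log k})$.

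We give a short proof of their theorem from one drift identity and the Cauchy--Schwarz inequality.
It uses no tail bounds, and it treats all classes alike.
It also gives more: the mean response time of LPF is within $O(1/\sqrt{\alpha})$ of optimal as $\alpha\to\infty$, however slowly $\alpha$ grows.
The same identity yields short proofs of their optimality results for the SERPT and THRESH policies among non-idling Markov policies, and extends the result for THRESH from two classes to any fixed number.
\end{abstract}

\section{Introduction}

Database queries, training jobs and many other computations run faster on several servers than on one, but only up to a limit that varies from job to job.
A cluster that receives a stream of such jobs has to decide continually how to divide its servers among them.
Berg, Moseley, Wang and Harchol-Balter \cite{BMWH} showed that, in a large Markovian system with enough spare capacity, a very simple rule is asymptotically optimal: serve the least parallelizable jobs first, whatever their sizes.

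\emph{This paper shows that their theorem follows from a short second-moment calculation.}

\subsection{High-level problem statement}

There are $k$ servers and $\ell$ classes of jobs, with Poisson arrivals and exponential sizes.
A fraction $p_i$ of the jobs belong to class $i$.
These jobs have mean size $1/\mu_i$ and enjoy a linear speedup on up to $c_i$ servers.
A job's \emph{response time}, $T$, is the time that it spends in the system.
Even if every job always had all the servers it could use, the mean response time would be
\[
T^* := \sum_{i=1}^{\ell}\frac{p_i}{c_i\mu_i}.
\]
No policy can do better than $T^*$.
The task is to show that Least-Parallelizable-First (LPF), which gives preemptive priority to the classes with smaller $c_i$, comes close to $T^*$.
The main theorem of \cite{BMWH} (Theorem~1 there, and Theorem~4 in an earlier version) achieves this when the mean number of idle servers, $\alpha$, is $\omega(\sqrt{k\log k})$.

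\subsection{Prior Work}

The only proof of this theorem that we know of is the original one \cite{BMWH}.
It separates the classes whose $c_i$ is bounded from those whose $c_i$ grows with $k$.
For the first group, it proves exponential tail estimates by induction on the class, using two Lyapunov tail bounds from other papers.
It then combines these estimates with a moment bound and with a rate conservation argument for each group.
The assumption $\alpha=\omega(\sqrt{k\log k})$ is what makes the tail probabilities small enough.
We keep two ingredients of that proof, namely induction on the class and the use of expected work as a Lyapunov function, but we use none of its lemmas.

More recently, Li, Harchol-Balter and Berg \cite{LHB} have treated general concave speedup functions.
Their optimality results concern other policies and hold at constant load.

Setting the stationary drift of a squared workload to zero is an old idea.
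It goes back at least to Kingman \cite{Kingman}, and was developed for multiclass systems in \cite{BPT,KK,ES}.
Glazebrook and Ni\~no-Mora \cite{GNM} used work decomposition laws of this kind to prove heavy-traffic optimality of the $c\mu$ rule in the multiclass $M/M/k$ queue.
Our Lemma~\ref{lem:identity} is such a law, and Section~\ref{sec:heavy} is their argument transferred to parallelizable jobs.

The closest many-server analysis is that of Hong and Wang \cite{HW}, whose jobs need a fixed number of servers.
They study the analogous Smallest-Need-First policy by applying drift arguments to the workload of the first $i$ classes, as we do, and they rely on state-space concentration results.
For jobs that use one server each, Gamarnik and Stolyar \cite{GS} bound the stationary queue length of non-idling policies in the Halfin-Whitt regime, using exponential Lyapunov functions and a comparison with an infinite-server system.

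\subsection{The Key Idea}

The drift identity expresses the mean queued work in terms of a covariance between the work in service and the number of busy servers.
One would normally bound this covariance by proving a separate concentration result.
Under LPF there is no need, because the identities bound their own covariance terms.
After a summation by parts, the identity for the first $i$ classes controls the variance of the number of servers that these classes hold in terms of the corresponding variances for fewer classes.
The ordering $c_1\le\dots\le c_\ell$ keeps the coefficients of this triangular system bounded, however fast the $c_i$ grow.
We have not seen this step elsewhere.

\subsection{Contributions}

All results are for the Markovian model of Section~\ref{sec:model}, with $\ell$, $p_i$ and $\mu_i$ fixed, $c_1=O(1)$, and load bounded away from zero.
\begin{itemize}
\item Theorem~\ref{thm:lpf} gives an explicit bound on $\E[T^{\LPF}]-T^*$ that does not depend on the $c_i$.
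It shows that LPF is asymptotically optimal whenever $\alpha\to\infty$.
This contains the main theorem of \cite{BMWH}.
It also covers the Halfin-Whitt regime and heavier regimes such as $\alpha=2k^{1/4}$, which \cite{BMWH} examined by simulation.
The proof is in Section~\ref{sec:lpf} and does not depend on the later sections.
\item Theorem~\ref{thm:heavy} recovers, from the same identity, the result of \cite{BMWH} that Shortest-Expected-Remaining-Processing-Time (SERPT) is asymptotically optimal among non-idling Markov policies when $\alpha\to0$.
\item Theorem~\ref{thm:thresh} concerns the THRESH policy of \cite{BMWH}, which switches from LPF to SERPT once $\tau=\omega(k)$ jobs are present.
It is asymptotically optimal among non-idling Markov policies if $\alpha=\omega(\sqrt k)$ or $\alpha=o(k/\tau)$.
In \cite{BMWH}, THRESH is analyzed for two classes with $c_1=1$ and $c_2=k$, and is conjectured to perform well in general.
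\end{itemize}

\section{Model}\label{sec:model}

We use the model of \cite{BMWH}.
The system has $k$ servers of speed $1$.
Jobs of classes $1,\dots,\ell$ arrive in independent Poisson streams of rates $\lambda_i=p_i\lambda>0$, where $\sum_i p_i=1$.
Sizes are independent, and class $i$ sizes are exponential with rate $\mu_i$.
A class $i$ job that holds $m\le c_i$ servers is processed at rate $m$, and its allocation may be changed at any time.
The classes are numbered so that $1\le c_1\le\dots\le c_\ell$.
We write
\[
a_i=\frac{\lambda_i}{\mu_i},\qquad a=\sum_{i=1}^\ell a_i,\qquad \rho=\frac ak,\qquad \alpha=k-a,
\]
and always assume that $\alpha>0$.
The mean job size is $\E[S]=\sum_i p_i/\mu_i=a/\lambda$.
Let $\mmin$ and $\mmax$ be the smallest and largest of the $\mu_i$, and let $r=\mmax/\mmin$.

\subsubsection*{Asymptotic Analysis}

In all limits, $\ell$, the $p_i$ and the $\mu_i$ are fixed and $\lambda=\Theta(k)$.
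The $c_i$ may depend on $k$ in any way, provided that $c_1=O(1)$.
As $k\to\infty$, the regime is called \emph{Sub-Halfin-Whitt} if $\alpha=\omega(\sqrt{k\log k})$, \emph{Halfin-Whitt} if $\alpha=\Theta(\sqrt k)$, \emph{non-degenerate slowdown} (NDS) if $\alpha=\Theta(1)$, and \emph{Super-NDS} if $\alpha=o(1)$.
In \emph{conventional heavy traffic}, $k$ is fixed and $\alpha\to0$.

\subsubsection*{Scheduling Policies}

The state is $X=(N_1,\dots,N_\ell)$, where $N_i$ counts the class $i$ jobs present, and $N=\sum_iN_i$.
Unless we say otherwise, a \emph{policy} is Markov and non-idling.
That is, it gives class $i$ a number of servers $K_i=K_i(X)$ such that
\[
0\le K_i\le c_iN_i\qquad\text{and}\qquad \sum_iK_i=\min\Bigl(k,\sum_ic_iN_i\Bigr).
\]
In particular, all servers are busy when $N\ge k$.
LPF is the policy
\begin{equation}\label{eq:lpf}
K_i=\min\bigl(c_iN_i,\;k-K_1-\dots-K_{i-1}\bigr),\qquad 1\le i\le\ell .
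\end{equation}
SERPT is the same rule with the classes taken in order of decreasing $\mu_i$.

Under any policy, $X$ is a Markov chain, and the \emph{drift} of a function $V$ is
\[
\Delta V(x)=\sum_{j=1}^\ell\Bigl(\lambda_j\bigl[V(x+e_j)-V(x)\bigr]+\mu_jK_j(x)\bigl[V(x-e_j)-V(x)\bigr]\Bigr).
\]
The chain is positive recurrent, and all expectations are taken in stationarity.
We have $\E[N]<\infty$, and
\begin{equation}\label{eq:zero}
\E[\Delta V(X)]=0
\end{equation}
for every $V\ge0$ whose change in one transition is at most a constant times $1+N$ in absolute value.
These standard facts are checked in Appendix~\ref{app}.
By Little's law, $\E[T]=\E[N]/\lambda$.

A policy $\pi_0$ is \emph{asymptotically optimal} if $\liminf\E[T^\pi]/\E[T^{\pi_0}]\ge1$ for every policy $\pi$, which may vary with $k$ and $\lambda$.
We write $\liminf$ because the ratio need not converge for an arbitrary $\pi$.

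\section{Scheduling Parallelizable Jobs in Sub-Halfin-Whitt Regimes and Beyond}\label{sec:lpf}

This section proves the main theorem of \cite{BMWH} in the following stronger form.

\begin{theorem}\label{thm:lpf}
For any $k$, any $1\le c_1\le\dots\le c_\ell$ and any $\alpha>0$,
\begin{equation}\label{eq:main}
\E[T^{\LPF}]\le T^*+r\,\E[S]\left(\frac1\alpha+\frac{(1+r)^{\ell-1}}{\sqrt\alpha}\right).
\end{equation}
Hence, under the scaling of Section~\ref{sec:model}, if $\alpha\to\infty$ (in particular, if $\alpha=\omega(\sqrt{k\log k})$), then
\[
\liminf_{k\to\infty}\frac{\E[T^\pi]}{\E[T^{\LPF}]}\ge1
\]
for every policy $\pi$, even one that idles, uses the history, or knows the job sizes.
\end{theorem}

The proof has two steps.
Lemma~\ref{lem:identity} is the drift identity, which holds for every policy.
Lemma~\ref{lem:queue} deduces from it that LPF leaves little work in the queue.
Both lemmas look at the first $i$ classes together, so we define
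\[
W_i=\sum_{j\le i}\frac{N_j}{\mu_j},\qquad
B_i=\sum_{j\le i}(K_j-a_j),\qquad
\alpha_i=k-\sum_{j\le i}a_j\ \ge\ \alpha .
\]
Here $W_i$ is the expected work of these classes, and $B_i$ is the number of servers they hold minus their offered load.
Note that $B_i=\alpha_i$ exactly when they hold all $k$ servers.

\begin{lemma}\label{lem:identity}
Under any policy, and for every $i$,
\[
\E[K_i]=a_i\qquad\text{and}\qquad \E[W_iB_i]=v_i:=\sum_{j\le i}\frac{a_j}{\mu_j}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:zero} first to $\Delta N_i=\mu_i(a_i-K_i)$ and then to
\begin{equation}\label{eq:drift}
\Delta(W_i^2)=-2W_iB_i+\sum_{j\le i}\frac{a_j+K_j}{\mu_j}.
\end{equation}
By the first claim, the last sum has mean $2v_i$.
\end{proof}

Let $Q_j=N_j-K_j/c_j\ge0$.
This is the number of queued class $j$ jobs, where a job that has only some of its $c_j$ servers is counted fractionally.
Let $R_i=\sum_{j\le i}Q_j/\mu_j$ be the queued work of the first $i$ classes.
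Finally, let $v=a/\mmin$, which is an upper bound on every $v_i$.

\begin{lemma}\label{lem:queue}
Under LPF,
\[
\alpha\,\E[R_\ell]\le v+(1+r)^{\ell-1}\sqrt{v\,a\,\alpha/\mmin}.
\]
\end{lemma}

\begin{proof}
Let $s_j=1/(c_j\mu_j)$, so that $W_i=R_i+\sum_{j\le i}s_jK_j$.
Substituting $K_j=a_j+B_j-B_{j-1}$, with $B_0=0$, gives
\begin{equation}\label{eq:parts}
W_i=R_i+s_iB_i+\sum_{j<i}(s_j-s_{j+1})B_j+\sum_{j\le i}s_ja_j .
\end{equation}

We need two observations.
First, if $R_i>0$, then $K_j<c_jN_j$ for some $j\le i$, so by \eqref{eq:lpf} the first $i$ classes hold all the servers.
Thus $R_iB_i=\alpha_iR_i$ in every state, and
\begin{equation}\label{eq:priority}
\E[R_iB_i]\ge\alpha\,\E[R_i].
\end{equation}
Second, $c_j\le c_{j+1}$ gives $s_{j+1}\le rs_j$, and therefore $|s_j-s_{j+1}|\le rs_j$.

Now multiply \eqref{eq:parts} by $B_i$ and take expectations.
By Lemma~\ref{lem:identity}, the left side becomes $v_i\le v$, and the constant term drops out because $\E[B_i]=0$.
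Write $\|B\|=\sqrt{\E[B^2]}$.
The two observations and Cauchy--Schwarz give
\begin{equation}\label{eq:key}
\alpha\,\E[R_i]+s_i\|B_i\|^2\le v+Y_i\|B_i\|,
\qquad\text{where}\quad Y_i:=r\sum_{j<i}s_j\|B_j\| .
\end{equation}
Both terms on the left are nonnegative, and we use them in turn.

Keep only the second term, and multiply by $s_i\le1/\mmin$.
With $y=s_i\|B_i\|$ and $b=\sqrt{v/\mmin}$, this gives $y^2\le b^2+Y_iy$, so $y\le Y_i+b$.
Hence
\[
Y_{i+1}+b=Y_i+b+ry\le(1+r)(Y_i+b).
\]
Since $Y_1=0$, it follows that $Y_\ell\le(1+r)^{\ell-1}b$.

Next, take $i=\ell$ in \eqref{eq:key} and keep only the first term.
The number of busy servers, $K=\sum_jK_j$, lies in $[0,k]$ and has mean $a$, so\footnote{This is the Bhatia--Davis bound on the variance \cite{BD}.}
\[
\|B_\ell\|^2=\E[K^2]-a^2\le ka-a^2=a\alpha .
\]
Therefore $\alpha\,\E[R_\ell]\le v+Y_\ell\|B_\ell\|\le v+(1+r)^{\ell-1}b\sqrt{a\alpha}$.
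\end{proof}

It remains to convert queued work into response time.

\begin{proof}[Proof of Theorem~\ref{thm:lpf}]
Since $N_j=K_j/c_j+Q_j$ and $\E[K_j]=a_j$, Little's law gives
\begin{equation}\label{eq:little}
\E[T]=T^*+\frac1\lambda\sum_j\E[Q_j]\le T^*+\frac{\mmax}{\lambda}\,\E[R_\ell].
\end{equation}
Inserting Lemma~\ref{lem:queue}, with $v=a/\mmin$ and $a/\lambda=\E[S]$, proves \eqref{eq:main}.

However the servers are allocated, a class $i$ job of size $x$ stays for at least $x/c_i$ time units.
Thus $\E[T^\pi]\ge T^*$ for every $\pi$.
Also, $T^*\ge p_1/(c_1\mu_1)$ is bounded away from zero.
If $\alpha\to\infty$, then \eqref{eq:main} gives
\[
\frac{\E[T^\pi]}{\E[T^{\LPF}]}\ge\frac{T^*}{T^*+o(1)}\longrightarrow1. \qedhere
\]
\end{proof}

The limits for individual classes in \cite{BMWH} follow as well.
If $T_i$ is the response time of a class $i$ job, then $\E[T]-T^*$ is the sum of the nonnegative terms $p_i\bigl(\E[T_i]-1/(c_i\mu_i)\bigr)$.
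Under LPF, each of these terms therefore tends to zero as $\alpha\to\infty$.

\section{Scheduling Parallelizable Jobs in Super-NDS Regimes}\label{sec:heavy}

When $\alpha\to0$, queueing dominates the response time and short jobs should go first.
Lemma~\ref{lem:identity} covers this case too, by the argument of Glazebrook and Ni\~no-Mora \cite{GNM}.
We state the result in a form that also applies to THRESH.

\begin{theorem}\label{thm:heavy}
Let $\tau\ge k$, and let $\pi_0$ be a policy that agrees with SERPT whenever $N\ge\tau$.
For every (non-idling Markov) policy $\pi$,
\[
\frac{\E[T^{\pi_0}]}{\E[T^\pi]}\le1+\frac{\ell\, r\,\tau\,\alpha}{k\rho}.
\]
Taking $\tau=k$ shows that SERPT is asymptotically optimal in Super-NDS regimes and in conventional heavy traffic.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:identity} holds for any numbering of the classes.
In this proof we number them in SERPT order, so $\mu_1\ge\dots\ge\mu_\ell$, and we put $\mu_{\ell+1}=0$.
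Let $U_i=\alpha_i-B_i\ge0$ be the number of servers not held by the first $i$ classes.
Lemma~\ref{lem:identity} says that
\[
\E[U_i]=\alpha_i\qquad\text{and}\qquad\alpha_i\E[W_i]=v_i+\E[W_iU_i].
\]
Thus $\E[W_i^\pi]\ge v_i/\alpha_i$.
Under $\pi_0$, if $U_i>0$ then the first $i$ classes have fewer than $\tau$ jobs, so $W_i\le\tau/\mu_i$.
Hence
\[
\E[W_i^{\pi_0}]\le\frac{v_i}{\alpha_i}+\frac{\tau}{\mu_i}\le\E[W_i^\pi]+\frac{\tau}{\mu_i}.
\]
Since $N=\sum_i(\mu_i-\mu_{i+1})W_i$ and $0\le\mu_i-\mu_{i+1}\le\mu_i$, we get $\E[N^{\pi_0}]\le\E[N^\pi]+\ell\tau$.
To finish, divide by $\E[N^\pi]\ge\mmin\E[W_\ell^\pi]\ge\mmin v_\ell/\alpha\ge k\rho/(r\alpha)$ and apply Little's law.
\end{proof}

\section{The THRESH Policy}\label{sec:thresh}

THRESH was proposed in \cite{BMWH} for use when the regime is unknown.
It follows LPF when $N<\tau$ and SERPT when $N\ge\tau$.
Theorem~\ref{thm:heavy} already handles heavy load.
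In lighter load, we only have to bound the amount by which \eqref{eq:priority} fails.

\begin{theorem}\label{thm:thresh}
Consider any fixed number of classes under the scaling of Section~\ref{sec:model}.
Let $\tau\ge2rk$, which holds for large $k$ if $\tau=\omega(k)$.
Then THRESH is asymptotically optimal among non-idling Markov policies in each of the following cases:
\begin{enumerate}
\item $k\to\infty$ and $\alpha=\omega(\sqrt k)$;
\item $k$ and $\tau$ are fixed and $\rho\to1$;
\item $k\to\infty$ and $\alpha=o(k/\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Cases 2 and 3 follow from Theorem~\ref{thm:heavy}.
For case 1, we return to the numbering $c_1\le\dots\le c_\ell$.

Let $D=(W_\ell-k/\mmin)^+$.
If $D>0$, then $N>k$ and so $B_\ell=\alpha$.
Since $((x+h)^+)^2\le(x^++h)^2$ for all real $x$ and $h$, the calculation behind \eqref{eq:drift} gives
\[
\Delta(D^2)\le-2\alpha D+\sum_{j}\frac{a_j+K_j}{\mu_j}.
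\]
By \eqref{eq:zero} and Lemma~\ref{lem:identity}, $\E[D]\le v/\alpha$.

If $N<\tau$, then $R_iB_i=\alpha_iR_i$, as under LPF.
If $N\ge\tau$, then $W_\ell\ge\tau/\mmax\ge2k/\mmin$, so $R_i\le W_\ell\le2D$.
Since $B_i\ge\alpha_i-k$, in both cases we have $R_iB_i\ge\alpha_iR_i-2kD$.
Therefore
\[
\E[R_iB_i]\ge\alpha\,\E[R_i]-2kv/\alpha .
\]
Using this in place of \eqref{eq:priority}, we obtain \eqref{eq:key} with $v$ replaced by $3kv/\alpha\ge v+2kv/\alpha$.
After \eqref{eq:key}, the proof of Lemma~\ref{lem:queue} uses neither the LPF rule nor the value of $v$.
So its conclusion holds for THRESH with the same replacement, and \eqref{eq:little} gives
\[
\E[T^{\THRESH}]\le T^*+r\,\E[S]\left(\frac{3k}{\alpha^2}+(1+r)^{\ell-1}\frac{\sqrt{3k}}{\alpha}\right).
\]
This is $T^*+o(1)$ when $\alpha=\omega(\sqrt k)$, and we conclude as in the proof of Theorem~\ref{thm:lpf}.
\end{proof}

\section{Conclusion}

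The asymptotic optimality of LPF rests on two facts.
A class queues only when it and the classes ahead of it hold every server, and the ideal service time $1/(c_i\mu_i)$ grows by at most a constant factor from each class to the next.
Given these facts, the drift of the squared workload does the rest.

In the model of Section~\ref{sec:model}, LPF is thus asymptotically optimal when $\alpha\to\infty$, and SERPT is when $\alpha\to0$.
Examples in \cite{BMWH} show that each policy can be suboptimal in the other's range.
Our results do not identify an optimal policy in the remaining NDS regime, $\alpha=\Theta(1)$, and they do not cover non-exponential job sizes.
We make no claim that the rate $1/\sqrt\alpha$ or the constant in \eqref{eq:main} is best possible.

\appendix
\section{Stability and Proof of Equation (\ref{eq:zero})}\label{app}

We use the Foster--Lyapunov criterion \cite{MT} in the following form.
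Consider an irreducible continuous-time Markov chain on a countable set, with bounded total transition rates.
Suppose that there are functions $V\ge0$ and $g\ge1$ and a constant $\varepsilon>0$ such that $\Delta V$ is finite everywhere and $\Delta V\le-\varepsilon g$ outside a finite set.
Then the chain is positive recurrent and $g$ has finite stationary mean.

Fix the system and the policy.
The total transition rate is at most $\lambda+k\mmax$.
The chain is irreducible, since departures lead from every state to the empty state and arrivals lead back.
When $N\ge k$ we have $B_\ell=\alpha$, so the pointwise formula \eqref{eq:drift} gives
$\Delta(W_\ell^2)\le-2\alpha W_\ell+2k/\mmin$.
This is at most $-\alpha(1+W_\ell)$ outside a finite set.
Hence the chain is positive recurrent and $\E[N]\le\mmax\E[W_\ell]<\infty$.

For bounded $V$, \eqref{eq:zero} follows from the balance equations.
Now let $V\ge0$ change by at most $C(1+N)$ in any one transition.
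The same is true of the bounded function $\min(V,M)$.
Its drift is therefore dominated by the integrable function $C(\lambda+k\mmax)(1+N)$, and it converges pointwise to $\Delta V$ as $M\to\infty$.
Dominated convergence gives \eqref{eq:zero}.

\end{document}
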